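# LATENCY-FREE CERTIFIED ROBUSTNESS FOR RATE ENCODED SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate encoding turns a spiking neural network into a Bernoulli-smoothed classifier. The known Lipschitz bounds for this classifier grow with the latency $T$, so the resulting certified radius shrinks to zero. We ask whether a fixed network can really lose all its robustness by running longer. For feedforward leaky integrate-and-fire networks, the answer depends on spontaneous firing. If the network is silent on the black image, then for every depth, leak and choice of real weights, its smooth classifier with a soft readout has a Lipschitz constant independent of $T$ on $[\epsilon,1-\epsilon]^d$. Its limiting firing rates are real-analytic in the image. In contrast, we construct eight neurons with constant biases whose limiting firing rate jumps at pixel intensity $1/2$. We also show that the restriction on the pixels cannot be dropped, and that network size and weight magnitudes do not bound the constant.

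## 1 INTRODUCTION

A rate-encoded spiking neural network (SNN) receives an image $\mathbf x\in[0,1]^d$ as $T$ independent Bernoulli vectors with mean $\mathbf x$. Sharmin et al. (2020) found that such networks resist adversarial attacks, though less well at larger $T$. Mukhoty et al. (2024) interpreted rate encoding as randomized smoothing and bounded the $l_1$-Lipschitz constant of the smooth classifier by $T3^{T-1}$. They left open how fast the certified radius really shrinks with latency.

For an arbitrary base classifier, some loss is unavoidable. A classifier can count the spikes of a pixel, estimate its intensity to within $T^{-1/2}$, and apply a threshold. An SNN, however, is a fixed finite circuit that is merely run for more steps. This raises a question that a black-box analysis cannot answer: *can a fixed spiking network use additional time to undo its own smoothing?*

One might expect the leak to prevent this by making the network forget. But a neuron with leak $1/2$, whose single weight equals its threshold, fires on every second input spike, however long the pauses between them. Flipping one input spike therefore changes its output forever. Thresholds can read arbitrarily faint traces of the past, and a proof must account for this.

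**Our Contributions:** We show that a feedforward leaky network that does not fire spontaneously cannot undo its smoothing (Theorem 1). Its gradients are bounded uniformly in $T$, so its certified radius stays bounded away from zero. The weights need not be small, random or generic. The main step shows that two copies of the network whose spikes have agreed for $n$ steps are exponentially unlikely to disagree at the next step, even if their initial states are chosen with knowledge of the input.

We then show that a network with spontaneous firing can undo its smoothing, to the point of becoming discontinuous in the limit (Theorem 5). Leak and input noise alone therefore do not imply the positive result.

## 2 BACKGROUND AND RELATED WORK

**Spiking Neural Network:** We use leaky integrate-and-fire neurons with reset by subtraction, as in Mukhoty et al. (2024), and also allow biases. The neurons $1,\dots,N$ are listed in feedforward order, with threshold 1:

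$$u_i[t]=v_i[t-1]+I_i[t],\qquad s_i[t]=\mathbf 1\{u_i[t]>1\},\qquad v_i[t]=\beta_iu_i[t]-s_i[t]. \tag{1}$$

The current is $I_i[t]=b_i+\sum_kV_{ik}z_k[t]+\sum_{j<i}W_{ij}s_j[t]$, where $z[t]\in\{0,1\}^d$ is the input. We call $v[t]$ the *state*, and $v[0]$ is fixed. Except in Section 3.3, $0<\beta_i<1$.

The network is **quiet** if $b_i\le1-\beta_i$ for all $i$. Equivalently, it never fires on the black image when started from zero. Every bias-free network is quiet.

**Bernoulli Smoothing:** Let the $z[t]\sim Ber(\mathbf x)$ be independent, and let $\bar s_T=\frac1T\sum_{t\le T}s[t]$ be the vector of firing rates. A readout $\Phi:[0,1]^N\to\mathbb P(\mathcal Y)$ defines the smooth classifier

$$g_T(\mathbf x)=\mathbb E_{\mathbf x}[\Phi(\bar s_T)].$$

If each class probability is $L$-Lipschitz and the top two differ by $\Delta$, the prediction is constant within radius $\Delta/(2L)$.

Two elementary arguments improve $T3^{T-1}$. Flipping one spike at a time bounds the partial derivatives by $T$. Cauchy–Schwarz bounds them by $\sqrt{T/(x_k(1-x_k))}$, and the spike-counting classifier attains this order. At fixed class probabilities, black-box certificates in the style of Cohen et al. (2019) thus give radius $O(T^{-1/2})$.

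**Stability of SNNs:** Mukhoty et al. (2025) improve the trade-off between accuracy and robustness by changing the encoder and the training attack. Araya et al. (2025) bound the sensitivity of wide random SNNs to spike flips, with a factor $T^4$. Moser & Lunglmayr (2023) bound error propagation in the Alexiewicz norm. With a leak, that norm discounts old spikes and does not control small changes in firing rates. Oh & Lee (2026) show that leaky networks track a clipped-ReLU network, with an error bound that does not vanish as $T$ grows. We know of no earlier latency-independent Lipschitz bound for deep leaky networks with arbitrary weights.

**Linear Response:** Cessac (2011) and Cessac et al. (2021) obtain Gibbs statistics and linear response when each neuron receives Gaussian noise. Barrientos & Malicet (2024) prove quasi-compactness for mostly contracting random Lipschitz maps. Here the maps are discontinuous, and the noise is discrete and enters only through the pixels.

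## 3 CERTIFIED ROBUSTNESS AT UNBOUNDED LATENCY

### 3.1 LATENCY-FREE BERNOULLI SMOOTHING

**Theorem 1.** *For every quiet network, there are finitely many real-analytic functions $\pi_a:(0,1)^d\to[0,1]$ and $\rho_a:(0,1)^d\to[0,1]^N$ such that $\bar s_T$ converges in mean square to a random vector with law $\sum_a\pi_a(\mathbf x)\delta_{\rho_a(\mathbf x)}$.*

*Let $K\subset(0,1)^d$ be compact, and suppose that for some $\Lambda$,*

$$|\Phi(r)-\Phi(\rho_a(\mathbf x))|\le\Lambda|r-\rho_a(\mathbf x)|\qquad\text{for all }a,\ \mathbf x\in K,\ r\in[0,1]^N. \tag{2}$$

*Then $g_T$ converges to $g_\infty=\sum_a\pi_a\Phi(\rho_a)$ uniformly on $K$ at rate $O(T^{-1/2})$, and*

$$L:=\sup_{T\ge1}\ \sup_{\mathbf x\in K}\ \max_{y\in\mathcal Y}\|\nabla g_T(\mathbf x)_y\|_\infty<\infty .$$

Condition (2) holds on every $K$ if $\Phi$ is Lipschitz, for example the softmax of a time-averaged linear layer. For a hard vote on linear scores, it holds near every $\mathbf x$ at which no $\rho_a(\mathbf x)$ gives a tie.

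**Corollary 1.** *Let (2) hold on a closed $l_1$-ball in $(0,1)^d$ with centre $\mathbf x$ and radius $r_0$. Suppose the top two entries of $g_\infty(\mathbf x)$ differ by $\Delta>0$. Then for all large $T$, the prediction of $g_T$ is constant within distance $\min\{r_0,\Delta/(4L)\}$ of $\mathbf x$.*

This follows because the margin of $g_T(\mathbf x)$ eventually exceeds $\Delta/2$.

The proof of Theorem 1 uses one definition and two lemmas. A *word* $w$ is a finite sequence of input vectors. Write $p_{\mathbf x}(w)$ for its probability and $F_w$ for the map it induces on states. Fix a cube $U=(-R,R)^N$ that is mapped into itself by every $F_w$. Any sufficiently large $R$ works. We take it large enough to contain $v[0]$ and the resting state $v^*$, where $v_i^*=\beta_ib_i/(1-\beta_i)$.

**Definition 1.** *A nonempty word is **late** if some two states in $U$ produce spike trains along it that first differ at its last step.*

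**Lemma 2.** *For a quiet network and a compact $K\subset(0,1)^d$, there are $C,c>0$ such that, for all $n$ and all $\mathbf x\in K$, a random word of length $n$ is late with probability at most $Ce^{-cn}$.*

Next we compactify the state space. The *response* of a state is the function $\chi$ sending each nonempty word to the spike vector at its last step. Let $X$ be the closure of the responses of states in $U$, in the product topology. It is compact, and each input $z$ acts continuously on it by $(F_z\chi)(w)=\chi(zw)$. Put

$$P_{\mathbf x}\phi=\sum_zp_{\mathbf x}(z)\,\phi\circ F_z .$$

A *minimal set* is a minimal nonempty closed subset of $X$ mapped into itself by every $F_z$. Distinct minimal sets are disjoint.

**Lemma 3.** *For every $\mathbf x_0\in(0,1)^d$ there is a Banach algebra $\mathcal B\subset C(X)$ whose norm dominates the supremum norm, which contains the locally constant functions, and which is closed under Lipschitz functions of finitely many elements. For $\mathbf x$ near $\mathbf x_0$:*

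*(a) $P_{\mathbf x}$ is bounded on $\mathcal B$ and analytic in $\mathbf x$. There are $m\ge1$, $\theta<1$ and an analytic family of projections $\Pi_{\mathbf x}$ with $\|P_{\mathbf x}^{mn}-\Pi_{\mathbf x}\|\le C\theta^n$, uniformly in $\mathbf x$.*

*(b) There are finitely many minimal sets $X_a$. A function in $\mathcal B$ fixed by $P_{\mathbf x}$ is constant on each of them and is determined by these constants.*

Both lemmas are proved in the appendix.

### 3.2 BOUNDING THE GRADIENT

*Proof of Theorem 1.* By compactness it suffices to work near one point $\mathbf x_0$. All constants below are uniform there, and we omit the subscript $\mathbf x$.

By Lemma 3(a), the Cesàro means of $P^n$ converge to $Q=\frac1m\sum_{j<m}P^j\Pi$. This projection is analytic in $\mathbf x$, and $I-P+Q$ is invertible. Let $\chi_t$ be the response of $v[t]$, so that $s[t]=\chi_{t-1}(z[t])$. Define

$$\phi(\chi)=\sum_zp(z)\chi(z),\qquad h=Q\phi,\qquad H_t=h(\chi_t)\in[0,1]^N .$$

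Since $Ph=h$, the sequence $H_t$ is a bounded martingale. Call its limit $H$.

Let $\rho_a$ be the value of $h$ on $X_a$. Choose a locally constant $e_a$ that is 1 on $X_a$ and 0 on the other minimal sets, and put $\pi_a=Qe_a(\chi_0)$. Both $\rho_a$ and $\pi_a$ are analytic. As Cesàro limits, they do not depend on the choice of $\mathbf x_0$.

For Lipschitz $f$, the function $f\circ h-\sum_af(\rho_a)e_a$ vanishes on all minimal sets. So does its image under $Q$, which is therefore zero by Lemma 3(b). Hence

$$\mathbb Ef(H)=Q(f\circ h)(\chi_0)=\sum_a\pi_af(\rho_a),$$

which identifies the law of $H$.

The quantity $\mathbb E|H-H_t|^2=\mathbb E|H|^2-P^t|h|^2(\chi_0)$ is nonincreasing in $t$, and it is $O(\theta^n)$ at $t=mn$. Thus

$$\sum_{t\ge0}\|H-H_t\|_{L^2}\le C. \tag{3}$$

The bounded function $\psi=(I-P+Q)^{-1}(\phi-h)$ satisfies $Q\psi=0$, so $\psi-P\psi=\phi-h$. Consequently, the terms $s[t]-H_{t-1}+\psi(\chi_t)-\psi(\chi_{t-1})$ are bounded martingale differences. Summing them and using (3) gives

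$$\|\bar s_T-H\|_{L^2}\le CT^{-1/2}. \tag{4}$$

Together with (2), this proves the convergence statements.

Finally, let $\zeta_t=(z_k[t]-x_k)/(x_k(1-x_k))$. These variables are independent, bounded and centred. Differentiating the probabilities of the words gives $\partial_kg_T=\mathbb E[\Phi(\bar s_T)\sum_{t\le T}\zeta_t]$. Since $H_{t-1}$ is independent of $\zeta_t$,

$$\partial_kg_T=\mathbb E\Big[\big(\Phi(\bar s_T)-\Phi(H)\big)\sum_{t\le T}\zeta_t\Big]+\sum_{t\le T}\mathbb E\big[\big(\Phi(H)-\Phi(H_{t-1})\big)\zeta_t\big].$$

By (2), (4) and Cauchy–Schwarz, the first term is $O(T^{-1/2}\cdot T^{1/2})=O(1)$. By (2) and (3), the second is also $O(1)$. $\square$

### 3.3 NETWORKS WITHOUT LEAK

The case $\beta=1$ is much easier. We include it for completeness, adapting the error-propagation idea of Moser & Lunglmayr (2023).

**Proposition 4.** *Let all $\beta_i=1$, with arbitrary biases, and put $L_i=\lceil\max_k|V_{ik}|+\sum_{j<i}|W_{ij}|L_j\rceil$. If each $\Phi_y$ is $\Lambda$-Lipschitz in $l_\infty$, then $\|\nabla g_T(\mathbf x)_y\|_\infty\le\Lambda\max_iL_i$ on $[0,1]^d$.*

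*Proof.* The spike count of a neuron satisfies $n[t]=n[t-1]+\mathbf 1\{J[t]-n[t-1]>1\}$, where $J[t]$ is its initial state plus its total current so far. This update is nondecreasing in $J[t]$ and in the integer $n[t-1]$. It also commutes with adding the same integer to both. By induction, flipping one input spike changes the count of neuron $i$ by at most $L_i$ at all times. The derivative $\partial_kg_T$ is the sum of the expected effects of $T$ such flips, each at most $\Lambda\max_iL_i/T$. $\square$

## 4 LIMITS OF THE GUARANTEE

Let $R_T(\mathbf x)$ be the expected firing rate of a designated output neuron.

**Theorem 5.** *The following feedforward networks exist, with all leaks equal to $1/2$ and zero initial state.*

*(i) Saturated pixels: three bias-free neurons with $\partial_2R_T(1,0)\ge T/8$ for all $T$.*

*(ii) No bound from weight magnitudes: a sequence of networks of four bias-free neurons, with weights in $[-4,4]$, along which $\sup_T\sup_{[1/4,3/4]^2}\|\nabla R_T\|_\infty\to\infty$.*

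*(iii) Spontaneous firing: eight neurons with constant biases and one pixel, for which $\lim_TR_T(x)=1/2$ when $x<1/2$ and $\lim_TR_T(x)\le1/4$ when $x\ge1/2$.*

The constructions are in the appendix. Part (i) matches the general upper bound $T$ up to a constant. In part (iii), give the first of two classes probability $\min\{1,3r/2\}$, where $r$ is the output rate. Its limiting probability is at most $3/8$ at $x=1/2$ and equals $3/4$ for $x<1/2$. The true robust radius at $x=1/2$ thus tends to zero, although the margin does not.

## 5 DISCUSSIONS

For a quiet leaky network, the smoothing provided by rate encoding persists at every latency. Saturated pixels can be avoided by encoding $\epsilon+(1-2\epsilon)\mathbf x$, and quietness can be imposed by clipping the biases.

Theorem 1 proves that $L$ is finite but does not compute it, so it does not by itself improve numerical certificates at small $T$. Theorem 5(ii) shows that computing $L$ requires more than norms of the weights. Efficient bounds for trained networks remain open, as do the cases of recurrent connections and reset to zero.

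## A APPENDIX

### A.1 PROOF OF LEMMA 2

The *$i$-train* of a state along $w$ consists of the spikes of neurons $1,\dots,i$. Let $\mathcal P_i(w)$ be the partition of $U$ by $i$-trains, with $\mathcal P_0(w)=\{U\}$. A cell of $\mathcal P_{i-1}(w)$ determines the currents of neuron $i$ along $w$.

Call $w$ *$i$-late* if two states have $i$-trains that first differ at its last step. Call it *$i$-critical* if two such states can be chosen with equal $(i-1)$-trains. An $i$-late word is $(i-1)$-late or $i$-critical. Every nonempty suffix of an $i$-critical word is $i$-critical.

**Lemma 6.** *There is a constant $\kappa$ such that the following hold.*

*(a) Long enough all-zero words map $U$ into any given neighbourhood of $v^*$.*

*(b) For one neuron with given currents, at most $\kappa$ initial values in $[-R,R]$ lead to a given final state or potential. This also holds if the neuron fires when $u\ge1$.*

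*(c) If, with the same currents, the spikes from initial values $y<y'$ first differ at time $t$, then some initial value in $[y,y')$ gives $u[t]=1$.*

*(d) $|\mathcal P_i(w)|\le(1+\kappa|w|)^i$.*

*Proof.* (a) Once the earlier neurons are silent, quietness gives $u_i[t+1]-1\le\beta_i(u_i[t]-1)-s_i[t]$. So neuron $i$ falls permanently silent within a bounded time. When all neurons are silent, the state contracts to $v^*$.

(b) A gap $\Delta>0$ between two trajectories becomes $\beta\Delta$ or $|\beta\Delta-1|$, both at most $\max\{\beta\Delta,1\}$. After a bounded number $n_0$ of steps, all gaps are at most 1. A gap in $(0,1]$ stays in $(0,1]$, so no further trajectories merge. Each step is at most two-to-one, so $\kappa=2^{n_0}$ works. The final potential determines the final state, so the same bound applies to it.

(c) All initial values in $[y,y']$ give the same spikes before $t$. On this interval, $u[t]$ is increasing and affine. It is at most 1 at $y$ and exceeds 1 at $y'$.

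(d) Fix a cell of $\mathcal P_{i-1}(w)$. By (b), at most $\kappa|w|$ initial values of neuron $i$ ever give $u_i=1$. By (c), the neuron has at most $1+\kappa|w|$ spike trains on this cell. $\square$

We prove the exponential bound for $i$-late words by induction on $i$. No word is 0-late, and $i=N$ is Lemma 2. Assume the bound for $i-1$, and write "critical" for "$i$-critical".

Call a nonempty word *$m$-simple* if none of its prefixes longer than $m$ is $(i-1)$-late. For such a word, $\mathcal P_{i-1}(w)$ is the partition given by a prefix of length at most $m$. It therefore belongs to a finite family.

**Lemma 7.** *For every $m$ there is $\ell\ge1$ such that, for each $m$-simple $w$, some word $r$ of length $\ell$ makes $rw$ non-critical.*

*Proof.* Let $Z_t$ denote the first $t$ letters of a uniformly random input sequence, and let $p(w)=2^{-d|w|}$. Let $\tau$ be the last $t$ for which $Z_t$ is $(i-1)$-late, or zero if there is none. By induction, $\tau$ has an exponential tail. The partition $\mathcal P_{i-1}(Z_t)$ does not change after time $\tau$, so Lemma 6(d) gives

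$$M:=\sup_t\mathbb E|\mathcal P_{i-1}(Z_t)|<\infty. \tag{5}$$

Suppose the lemma fails. Then there are $m$-simple words $w_k$ such that $rw_k$ is critical whenever $|r|\le k$. Pass to a subsequence on which $\mathcal P_{i-1}(w_k)=\mathcal P$ is constant.

A *face* of $w_k$ is a pair $(\Omega,y)\in\mathcal P\times[-R,R]$ such that neuron $i$, started from $y$ and given the currents of $\Omega$ along $w_k$, has potential exactly 1 at the last step. There are at most $\kappa|\mathcal P|$ faces.

After passing to a further subsequence, we can list the faces as $(\Omega_j,y_j^k)$, with $j$ in a fixed finite set and $y_j^k\to y_j$. We can also assume that the sign of $y_j^k-y_j$, which is $-$, $0$ or $+$, does not depend on $k$. Call $j$ *moving* if this sign is nonzero.

**Step 1: one-sided states.** A *germ* is a pair $\xi=(v,\sigma)$ with $v\in U$ and $\sigma\in\{-,+\}^N$. It evolves by (1), except that neuron $l$ also fires at $u_l=1$ when $\sigma_l=+$. The signs never change, and for large $R$ the state remains in $U$.

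Along any fixed word, every state $v'$ close enough to $v$ produces the same spikes as the germ $(v,\sigma)$ with $\sigma_l=+$ exactly when $v'_l>v_l$. We call this germ the *shadow* of $v'$ at $v$. We say that $(v,\sigma)$ lies in a cell if $v+\epsilon\sigma$ does for all small $\epsilon>0$.

For moving $j$, let $\Gamma_j$ be the set of germs that lie in $\Omega_j$, have $i$-th coordinate $y_j$, and have $\sigma_i=\operatorname{sign}(y_j^k-y_j)$.

**Step 2: moving faces are rarely visited.** Let $\operatorname{LIM}$ be a Banach limit. We claim that for every moving $j$ and every germ $\xi$,

$$h(\xi):=\operatorname{LIM}_t\ \mathbb P(F_{Z_t}\xi\in\Gamma_j)=0. \tag{6}$$

The argument is in the spirit of the maximal-weight argument of Friedman (1990). Consider germs with one fixed sign vector, and suppose that $h^*=\sup h>0$ among them.

A prefix of any $w_k$ sends all germs of $\Gamma_j$ to the same $i$-th coordinate. *These prefixes yield infinitely many different coordinates.* Otherwise, since currents take finitely many values, the potentials $u_i$ along the way would take finitely many values. Each would equal 1 or be at distance more than some $\gamma>0$ from 1. Take $k$ with $|y_j^k-y_j|<\gamma$. By induction on $t$, the trajectory from $y_j^k$ under the currents of $\Omega_j$ along $w_k$ has the same spikes as these germs. Its potential differs from theirs by $\beta_i^{t-1}(y_j^k-y_j)$, so it never equals 1. This contradicts the definition of a face.

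Next, let $\xi^1,\dots,\xi^n$ have distinct $i$-th coordinates. By Lemma 6(b), a word $w$ sends at most $\kappa|\mathcal P_{i-1}(w)|$ of them into $\Gamma_j$. Hence (5) gives

$$h(\xi^1)+\dots+h(\xi^n)\le\kappa M. \tag{7}$$

Shift invariance of $\operatorname{LIM}$ gives $h(\xi)=\mathbb Eh(F_{Z_t}\xi)$ for all $t$. For small $\epsilon$, take $\xi^0$ with $h(\xi^0)>h^*-\epsilon$, and take $t$ with $\mathbb P(F_{Z_t}\xi^0\in\Gamma_j)>h^*/2$. The nonnegative variable $h^*-h(F_{Z_t}\xi^0)$ has mean less than $\epsilon$. So some $\xi\in\Gamma_j$ has $h^*-h(\xi)<2\epsilon/h^*$. For every word $w$, it follows that

$$h^*-h(F_w\xi)<\frac{2\epsilon}{h^*p(w)}.$$

Fix $n>2\kappa M/h^*$ prefixes that yield distinct coordinates, and then take $\epsilon$ small. We obtain $n$ germs with distinct $i$-th coordinates and $h>h^*/2$. This contradicts (7) and proves (6).

**Step 3: choosing the prefix.** Let $\mathcal G$ be the set of the $2^N$ germs at $v^*$. Let $B_t$ be the event that some two germs of $\mathcal G$ have equal $i$-trains along $Z_t$ but not along $Z_tw_1$.

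If $B_t$ occurs and the next input letters spell $w_1$, then some pair has its first disagreement in $(t,t+|w_1|]$. This can happen for at most $4^N|w_1|$ values of $t$. Thus $p(w_1)\sum_t\mathbb P(B_t)\le4^N|w_1|$, and $\mathbb P(B_t)\to0$.

By this, (6) and a union bound, there is a word $r$ of some length $t$ such that:

- $B_t$ fails when $Z_t=r$;
- $F_r\xi\notin\Gamma_j$ for all $\xi\in\mathcal G$ and all moving $j$.

Choose $\delta>0$ so that states within $\delta$ of $v^*$ in each coordinate follow their shadows along $rw_1$. Require also that each $(F_r\xi)_i-y_j$, for $\xi\in\mathcal G$ and any $j$, is zero or exceeds $2\delta$ in absolute value. By Lemma 6(a), some word $q$ maps $U$ to within $\delta$ of $v^*$. Take $k\ge|qr|$ with $|y_j^k-y_j|<\delta$ for all $j$.

**Step 4: the contradiction.** Since $qrw_k$ is critical, two states $v,v'\in F_q(U)$ witness that $rw_k$ is critical. Let $\xi=(v^*,\sigma)$ and $\xi'=(v^*,\sigma')$ be their shadows. These have equal $i$-trains along $r$, so they reach a common $i$-th coordinate $a$. Moreover,

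$$(F_rv)_i=a+\beta_i^t(v_i-v_i^*),\qquad(F_rv')_i=a+\beta_i^t(v'_i-v_i^*).$$

The states $F_rv,F_rv'$ lie in one cell $\Omega\in\mathcal P$. Since they follow their shadows along $w_1$, the germs $F_r\xi,F_r\xi'$ also lie in $\Omega$. By Lemma 6(c), after exchanging $v$ and $v'$ if necessary, some $j$ satisfies

$$\Omega_j=\Omega,\qquad(F_rv)_i\le y_j^k<(F_rv')_i .$$

Then $|y_j-a|<2\delta$, so $y_j=a$. There are three cases.

- If $y_j^k>a$, then $\sigma_i'=+$ and $F_r\xi'\in\Gamma_j$.
- If $y_j^k<a$, then $\sigma_i=-$ and $F_r\xi\in\Gamma_j$.
- If $y_j^k=a$, then $\sigma_i=-$ and $\sigma_i'=+$, and $(\Omega,a)$ is also a face of $w_1$. The two germs disagree by the last step of $w_1$, so $B_t$ holds.

Each case contradicts the choice of $r$. $\square$

**Completing the induction.** Let $\mathbf x\in K$, and let $p_0>0$ bound all letter probabilities from below on $K$. In a random word $z[1..n]$, call position $t$ *good* if $z[t..n]$ is $m$-simple.

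Every other position starts an $(i-1)$-late interval of length greater than $m$. Choosing such intervals greedily from the left gives disjoint intervals covering all positions that are not good. If fewer than $n/2$ positions are good, their total length exceeds $n/2$. Disjoint intervals are independent. By the induction hypothesis and a union bound over families of intervals, this event has probability at most

$$e^{-cn/4}\Big(1+\sum_{l>m}Ce^{-cl/2}\Big)^n\le e^{-cn/8},$$

once $m$ is large. Fix such an $m$ and take $\ell$ from Lemma 7.

Now reveal the word from right to left. On reaching a good position $t>\ell$, reveal the preceding $\ell$ letters as one trial, and resume the search at $t-\ell$. With conditional probability at least $p_0^\ell$, the trial produces the prefix supplied by Lemma 7. In that case a suffix is non-critical, so the whole word is non-critical.

If at least $n/2$ positions are good, there are at least $n/(2\ell)-1$ trials. Therefore

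$$\mathbb P_{\mathbf x}(z[1..n]\text{ is critical})\le e^{-cn/8}+(1-p_0^\ell)^{n/(2\ell)-1}.$$

Adding the bound for $(i-1)$-late words completes the induction. $\square$

### A.2 PROOF OF LEMMA 3

**The space.** We measure distances by separation times, an idea familiar from Young (1998). Take $c$ from Lemma 2 at $\mathbf x_0$, fix $1<\eta<e^c$, and put $\lambda(w)=\eta^{|w|}p_{\mathbf x_0}(w)$. Let $D(\chi,\chi')$ be the sum of $\lambda(w)$ over words on which $\chi,\chi'$ differ while agreeing on all shorter prefixes. Let $\mathcal B$ consist of the complex functions with finite norm

$$\|\phi\|=\|\phi\|_\infty+[\phi],\qquad[\phi]=\sup_{\chi\ne\chi'}\frac{|\phi(\chi)-\phi(\chi')|}{D(\chi,\chi')}.$$

No triangle inequality for $D$ is needed. This is a Banach algebra closed under Lipschitz functions. It contains the locally constant functions, because responses that differ on a word of bounded length have $D$ bounded below.

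Every word counted in $D$ is late, since a point of $X$ agrees with an actual response on any finite set of words. So if $\chi,\chi'$ agree on all words of length at most $n$, Lemma 2 gives $D(\chi,\chi')\le C\sum_{t>n}(\eta e^{-c})^t$. By Arzelà–Ascoli, the unit ball of $\mathcal B$ is relatively compact in $C(X)$.

**The spectrum.** Splitting off the first letter gives

$$D(\chi,\chi')=\sum_{z:\chi(z)\ne\chi'(z)}\lambda(z)+\sum_{z:\chi(z)=\chi'(z)}\lambda(z)D(F_z\chi,F_z\chi').$$

Consequently,

$$\sum_z\lambda(z)\,|\phi(F_z\chi)-\phi(F_z\chi')|\le\big([\phi]+2\|\phi\|_\infty\big)D(\chi,\chi').$$

Composition with each $F_z$ is therefore bounded on $\mathcal B$, and $P_{\mathbf x}$ is an operator-valued polynomial. Near $\mathbf x_0$ we have $p_{\mathbf x}(z)\le\eta^{-1/2}\lambda(z)$, so iteration gives

$$\|P_{\mathbf x}^n\phi\|\le\eta^{-n/2}\|\phi\|+C\|\phi\|_\infty .$$

By the theorem of Hennion (1993), such an inequality, together with relative compactness of the unit ball in the weaker norm, bounds the essential spectral radius by $\eta^{-1/2}$. The inequality also bounds the powers of $P_{\mathbf x}$. Hence

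$$P_{\mathbf x}^n=\sum_\mu\mu^nE_\mu+(\text{an exponentially small operator}), \tag{8}$$

where $\mu$ ranges over finitely many eigenvalues of modulus 1 and the projections $E_\mu$ have finite rank.

Each $\mu$ is a root of unity. To see this, let $P_{\mathbf x}\phi=\mu\phi$ with $\phi\neq0$, and let $\chi$ maximize $|\phi|$. Equality in the triangle inequality gives $\phi(F_w\chi)=\mu^{|w|}\phi(\chi)$ for all $w$. Thus $P_{\mathbf x}^n(\phi^j)(\chi)=\mu^{jn}\phi(\chi)^j$. By (8), every power $\mu^j$ belongs to the same finite set of eigenvalues.

**Fixed functions.** Fix $m\ge1$ and consider minimal sets for the maps $F_w$ with $|w|=m$. Let $\phi\in\mathcal B$ be real and fixed by $P_{\mathbf x}^m$. Its maximizers within any nonempty closed invariant set form another such set, as do its minimizers. So $\phi$ is constant on each minimal set and attains its extrema on minimal sets. It is therefore determined by these constants.

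Conversely, a locally constant function can take any prescribed values on finitely many minimal sets. By (8), its Cesàro limit under $P_{\mathbf x}^m$ is a fixed function with those values. Thus $\dim\ker(P_{\mathbf x}^m-I)$ equals the number of minimal sets. This number is finite and *does not depend on $\mathbf x$*. Taking $m=1$ proves (b).

**Perturbation.** Choose $m$ such that $\mu^m=1$ for every $\mu$ in (8) at $\mathbf x_0$. Then the spectrum of $P_{\mathbf x_0}^m$ consists of 1 and a set inside a disc of radius less than 1. For nearby $\mathbf x$, the Riesz projection $\Pi_{\mathbf x}$ of $P_{\mathbf x}^m$ around 1 is analytic and has constant rank, and $\|P_{\mathbf x}^{mn}(I-\Pi_{\mathbf x})\|\le C\theta^n$ uniformly (Kato, 1966, Chapters IV and VII). Its range contains $\ker(P_{\mathbf x}^m-I)$ and has the same dimension. Hence $P_{\mathbf x}^m\Pi_{\mathbf x}=\Pi_{\mathbf x}$, which proves (a). $\square$

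### A.3 PROOF OF THEOREM 5

**A latch.** All three constructions use one circuit, driven by a binary clock $c[t]$ and binary kicks $e[t]$. Its neurons $\mathsf O,\mathsf O',\mathsf Y$ start from zero and receive the respective currents

$$c[t],\qquad c[t]+\tfrac12e[t],\qquad4\big(s_{\mathsf O'}[t]-s_{\mathsf O}[t]\big).$$

The output is $\mathsf Y$. The states of $\mathsf O$ and $\mathsf O'$ stay in $(-\frac12,\frac12]$. Call such a neuron *armed* if its state is positive. Equation (1) gives:

| Current | Fires | Status afterwards |
|---|---|---|
| $0$ | no | unchanged |
| $1/2$ | no | armed |
| $1$ | exactly when armed | reversed |
| $3/2$ | yes | unarmed |

The neuron $\mathsf Y$ is silent until $\mathsf O$ and $\mathsf O'$ first disagree. Its state is at most 2, so it never fires on current $-4$. Since $\mathsf O$ never fires twice in a row, the current $-4$ never occurs twice in a row. By induction, the state of $\mathsf Y$ is at least $-8/3$ after that current and at least $-4/3$ after any other. Hence $\mathsf Y$ always fires on current $+4$.

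If $c\equiv1$, then $\mathsf O$ fires at the even times, and a single kick at an even time changes no spikes. If all kicks occur at odd times, $\mathsf Y$ fires exactly at the odd times from the first kick onwards.

**Part (i).** Take $c=z_1$ and $e=z_2$. At $(1,0)$, the derivative $\partial_2R_T$ is the sum, over $t$, of the output rate caused by a single kick at time $t$. With $n=\lceil T/2\rceil$, this equals $n(n+1)/(2T)\ge T/8$.

**Part (ii).** Take $c=z_1$ and $x_1=1/2$. Let the kicks come from a neuron with current $z_2[t]/(2-2^{1-n})$. It can fire only after $n$ consecutive input spikes, and it has fired by the end of the first run of $n+1$.

Condition on $z_2$, and suppose that the last kick before $t$ is at $t'$. With probability at least $1/16$, the clock has an even number of spikes before $t'$, none at $t'$, an even number strictly between $t'$ and $t$, and one at $t$. Then $\mathsf O'$ fires at $t$ and $\mathsf O$ does not, so $\mathsf Y$ fires.

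Let $T=2^n$ and $n\to\infty$. For fixed $x_2<1/2$, we have $R_T\le Tx_2^n\to0$. For fixed $x_2>1/2$, a kick occurs by time $T/2$ with probability at least

$$1-(1-x_2^{n+1})^{\lfloor T/(2n+2)\rfloor}\to1 .$$

Thus $\liminf R_T\ge1/32$. The two values of $x_2$ can be arbitrarily close, so the gradients are unbounded.

**Part (iii).** We build a timer with slowly growing intervals and test whether the pixel is silent throughout one of them. The test is a version of the tribes function (Ben-Or & Linial, 1985), and related tests appear in the coin problem (Brody & Verbin, 2010). The timer starts from the classical correspondence between a constantly driven leaky neuron and a circle rotation (see Laurent & Nogueira, 2018). Below, $\{y\}$ denotes the fractional part of a real number $y$.

*The intervals.* Put

$$q_1=4,\quad q_{n+1}=2^{4q_n},\quad\alpha=\sum_n\frac1{q_n},\quad\epsilon_n=\{q_n\alpha\},\quad m_n=2^{q_n-n-1}.$$

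Then $\alpha\in(\frac14,\frac13)$ is irrational, $0<\epsilon_n\le2q_n/q_{n+1}$, and $\sum_{j\ge n}m_j\epsilon_j<1/q_n$. The $n$-th partial sum of $\alpha$ has reduced denominator $q_n$, so $\{\tau\alpha\}\ge1/q_n$ for $1\le\tau<q_n$.

Let $\delta_0=\sum_nm_n\epsilon_n$ and $\delta_t=\{\delta_0-t\alpha\}$. Let $0=t_0<t_1<\cdots$ be the *records*, the times at which $\delta_t$ reaches a new minimum. From a record value in $(\epsilon_n,1/q_n)$, the next record comes after $q_n$ steps and is smaller by $\epsilon_n$. So the gaps between records are $q_1$ repeated $m_1$ times, then $q_2$ repeated $m_2$ times, and so on. All records are even, and all $\delta_t$ are positive.

*The rotation.* Define

$$c_j=\{-j\alpha\},\quad a_t=\mathbf 1\{\delta_t>1-\alpha\},\quad G_t=\sum_{j\ge1}2^{1-j}\mathbf 1\{c_j<\delta_t\},\quad y_t=2a_t-G_t .$$

Since $0<G_t<2$, we have $y_t>0$ exactly when $a_t=1$. Also $\delta_{t+1}=\delta_t-\alpha+a_{t+1}$. The identity $\mathbf 1\{c<\delta\}=\{c-\delta\}-c+\delta$, valid for $c,\delta\in[0,1)$, gives

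$$\mathbf 1\{c_{j+1}<\delta_{t+1}\}=\mathbf 1\{c_j<\delta_t\}+a_{t+1}+(c_j-c_{j+1}-\alpha).$$

Summing over $j\ge0$ with weights $2^{-j}$ shows that $y_{t+1}=y_t/2-a_t+b$ for a constant $b$.

Take two neurons $\mathsf A,\mathsf A'$ with bias $\frac12+b$. With suitable initial states, their potentials are $1+y_t$ and $1+y_{t-1}$. They emit $a_t$ and $a_{t-1}$.

*Detecting records.* Give a neuron $\mathsf B$ the current $\frac12+\frac32b-\frac12a_{t-1}$. Writing its potential as $1+\frac32y_t+\Delta_t$, we get

$$\Delta_{t+1}=\Delta_t/2+a_t-s_{\mathsf B}[t].$$

Choose its initial state as if $\Delta_0=1$ and $s_{\mathsf B}[0]=1$. We claim that $s_{\mathsf B}[t]-a_t$ is $1$ at records, $-1$ one step later, and $0$ otherwise.

Suppose that $\mathsf B$ fires at a record $t$ with $0<\Delta_t\le1$, and let $q$ be the next gap. Then $a_t=0$ and $a_{t+1}=1$. The terms $j=1,2,3$ all contribute to $G_{t+1}$, so $y_{t+1}\le\frac14$. Since $\Delta_{t+1}\le-\frac12$, the neuron is silent at $t+1$. For $\tau\ge2$, up to and including its next disagreement with $\mathsf A$,

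$$\Delta_{t+\tau}=2^{-\tau}(2+\Delta_t)\in(2\cdot2^{-\tau},\,3\cdot2^{-\tau}].$$

Let $2\le\tau<q$. If $a_{t+\tau}=1$, then $\mathsf B$ fires. If $a_{t+\tau}=0$, the equality $\delta_{t+\tau}=\delta_t+c_\tau$ gives $\frac32G_{t+\tau}\ge3\cdot2^{-\tau}$, so $\mathsf B$ is silent.

At the next record, no $1\le j\le q$ has $c_j<\delta_{t+q}$. Otherwise $\delta_{t+q-j}=\delta_{t+q}-c_j$ would be an earlier, smaller value. No two consecutive $j$ contribute either, because $\delta_{t+q}<\alpha$. Hence $\frac32G_{t+q}\le2\cdot2^{-q}<\Delta_{t+q}\le1$. So $\mathsf B$ fires, and the claim follows by induction.

*Testing the pixel.* Give a neuron $\mathsf D$ the current $2(a_t-s_{\mathsf B}[t])-z[t]$ and initial state $-1$. With $r_k=t_k+1$,

$$u_{\mathsf D}[t]\le\sum_{k:\,r_k\le t}2^{r_k-t}-\sum_{t'\le t}2^{t'-t}z[t'],$$

with equality at $t=r_k$ if $\mathsf D$ has not fired before. So $\mathsf D$ can fire only at the odd times $r_k$. If it has not yet fired, it fires at $r_k$ exactly when

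$$\sum_{j<k}2^{r_j}>\sum_{t'\le r_k}2^{t'}z[t'].$$

This requires $k\ge1$ and $z=0$ on $(r_{k-1},r_k]$. It is implied by $z=0$ on $[r_{k-1},r_k]$.

For $x\ge1/2$, the probability that $\mathsf D$ ever fires is therefore at most $\sum_nm_n2^{-q_n}=1/2$. For $x<1/2$, we have $m_n(1-x)^{q_n+1}\to\infty$. The second Borel–Cantelli lemma, applied to alternate intervals, then shows that $\mathsf D$ fires almost surely.

Use the spikes of $\mathsf D$ as kicks for the latch, and supply $c\equiv1$ as a bias. Then $R_T(x)\to\frac12\mathbb P_x(\mathsf D\text{ ever fires})$, which gives the stated values.

Finally, add a neuron $\mathsf S$ with current $2-8s_{\mathsf O}[t]$. Started from zero, it fires only at time 1, so its outgoing weights can replace all the nonzero initial states. The eight neurons, in feedforward order, are $\mathsf O,\mathsf S,\mathsf A,\mathsf A',\mathsf B,\mathsf D,\mathsf O',\mathsf Y$. $\square$
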